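\documentclass[sigconf, nonacm]{acmart}

\begin{document}
\title{A Short Proof That Dummy Points Provide Differential Privacy in the Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the shuffle model, users can hide their values by sending uniformly random dummy points along with them. The main theorem of Li et al.\ on their protocol pureDUMP says that $14k\ln(2/\delta)/\epsilon^2+1$ dummy points give $(\epsilon,\delta)$-differential privacy over a domain of size $k$, for $\epsilon\le1$ and $\delta\le0.2907$. The standard proof reduces privacy to the tail of a ratio of two dependent binomial counts, splits that tail in two, and applies two Chernoff bounds.

In this paper, we verify the definition of privacy directly. The difference of probabilities to be bounded is linear in the counts, and one use of $z\le e^z$ turns it into the expansion of a single power. The proof needs no likelihood ratio, bad event, union bound or quoted tail inequality. It gives the full theorem, with $12$ in place of $14$ and for every $\delta\le1$. The guarantees against the analyst for mixDUMP and for shuffled randomized response follow by averaging.
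\end{abstract}

\maketitle

\section{Introduction}
Differential privacy can be enforced by a trusted analyst, which gives accurate answers, or by each user locally, which needs no trust but much more noise. The shuffle model \cite{bittau,cheu} lies between the two. A shuffler permutes all messages before the analyst sees them, so the noise of each user also protects the others.

For \textit{histogram estimation}, Li et al.\ \cite{li} proposed a particularly plain protocol, pureDUMP. Each of $n$ users sends a true value from $[k]=\{1,\ldots,k\}$ together with $s$ uniformly random \textit{dummy points}. Their main theorem \cite[Theorem 5.2]{li} states that pureDUMP is $(\epsilon,\delta)$-differentially private against the analyst for all $k,s,n\in\mathbb{N}^+$, $\epsilon\in(0,1]$ and $\delta\in(0,0.2907]$ with
\begin{equation}\label{eq:source}
\epsilon=\sqrt{\frac{14k\ln(2/\delta)}{ns-1}}.
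\end{equation}
Their proof follows the analysis of randomized response by Balle et al.\ \cite{balle}, and Luo et al.\ \cite{luo} later gave a proof on the same plan. Most of the work in these proofs goes into controlling a \textit{ratio} of two random counts. We show that the ratio never has to be formed.

\medskip
\noindent\textbf{Our Contributions.}

\noindent\underline{\it A direct proof for pureDUMP.}
We prove the theorem, in a slightly stronger form, by counting positions in the shuffled list and expanding one power (Theorem \ref{the:pure}). The only other ingredients are post-processing and Taylor bounds of order at most two for the exponential function.

\smallskip\noindent\underline{\it Consequences: local privacy \& mixDUMP.}
The same inequality gives the local guarantee of pureDUMP (Corollary \ref{cor:local}). Averaging it gives the guarantee of mixDUMP, the second protocol of \cite{li}, and the theorem of Balle et al.\ on randomized response (Theorem \ref{the:mix}).

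\smallskip\noindent\underline{\it Comparisons \& tightness.}
We compare the steps of the proof with those of the earlier ones. As a supplement, we show that tuning its parameters gives the exact exponential rate of $\delta$ and lowers the constant to $5$ (Theorem \ref{the:sharp}).

\section{Background}
\noindent\textbf{Differential Privacy.}
Two datasets in $[k]^n$ are \textit{neighbors} if they differ in exactly one entry.

\begin{definition}
A randomized algorithm $\mathcal{M}$ is \emph{$(\epsilon,\delta)$-DP} if
\[
\Pr[\mathcal{M}(\mathcal{D})\in\mathcal{R}]-e^{\epsilon}\Pr[\mathcal{M}(\mathcal{D}')\in\mathcal{R}]\le\delta
\]
for all neighbors $\mathcal{D},\mathcal{D}'$ and all sets $\mathcal{R}$ of outputs. When the input is the value of a single user, $\mathcal{M}$ is called \emph{$(\epsilon,\delta)$-LDP}.
\end{definition}

\noindent\textbf{Post-processing.}
If two distributions satisfy this inequality for every $\mathcal{R}$, so do their images under a common randomized map \cite[Proposition 2.1]{dwork}. To see this, fix the coins of the map, take the preimage of $\mathcal{R}$, and average over the coins.

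\medskip\noindent\textbf{Generalized Randomized Response (GRR).}
GRR with parameter $\lambda$ flips a coin. With probability $\lambda$ it outputs a uniform element of $[k]$, and otherwise it outputs its input.

\section{Histogram Estimation in the Shuffle Model}
\subsection{Problem Statement}
\noindent\textbf{System Setting.}
User $i$ holds $x_i\in[k]$. In pureDUMP, the user's report is the multiset consisting of $x_i$ and $s$ dummy points. All dummy points are independent and uniform on $[k]$. In mixDUMP, the user first passes $x_i$ through GRR. The shuffler outputs all $n(s+1)$ messages in uniformly random order.

\smallskip\noindent\textbf{Threat Model.}
The analyst's \textit{view} is the whole shuffled list. A protocol is $(\epsilon,\delta)$-DP against the analyst if the map from datasets to views is $(\epsilon,\delta)$-DP. Any estimate computed from the view then has the same guarantee. Both protocols are symmetric in the users and in the values. We may therefore assume that $k\ge2$ and that the neighbors differ in the last user, the \textit{victim}, with $x_n=1$ in $\mathcal{D}$ and $x_n'=2$ in $\mathcal{D}'$.

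\subsection{Existing Related Proofs}\label{sub:existing}
The simplest earlier proofs that we know are those of \cite[Theorem 3.1]{balle}, for GRR, and \cite[Theorem 3.1]{luo}, for a balls-into-bins mechanism that includes pureDUMP. They share four steps with the proof in \cite{li}.
\begin{enumerate}
\item Reduce privacy to a tail bound for the likelihood ratio.
\item Divide two multinomial probabilities to identify this ratio as $(X_1+1)/X_2$, where $X_1,X_2$ are dependent binomial counts.
\item Choose a threshold for each count and take a union bound.
\item Apply an upper and a lower Chernoff bound, absorb the term $+1$, and reconcile the resulting conditions.
\end{enumerate}
The last step produces the restriction $\delta\le0.2907$. Li et al.\ also invoke a lemma on approximate independence \cite[Lemma 5.1]{li}. The union bound does not need it, so we do not count its removal as part of our simplification.

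A second route appears in \cite[Section 5]{balle}. For general local randomizers, Balle et al.\ bound $\delta$ through the expected positive part of a sum of independent \textit{privacy amplification random variables}. They then estimate this expectation with Hoeffding's or Bennett's inequality. For dummy points, Hoeffding's inequality loses a factor of order $k$ in the exponent. Reaching \eqref{eq:source} on that route would take Bennett's inequality, a passage from tails to the expectation, and an inversion of the resulting bound.

\section{Proof Framework}
We keep the shuffled messages as an ordered list. The probability of a list is then proportional to the number of positions at which the victim's value could sit. Hence the difference in the definition of privacy is \textit{additive} over positions: each $1$ in the list contributes a gain, and each $2$ a slightly larger loss. The exponential of an additive quantity is a product, and the sum of that product over all lists is a power. Since the loss exceeds the gain, the normalized base of this power is less than one for a suitable scale.

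Both ideas have a history. The additivity is the uniform case of the observation behind the second route of Balle et al. Exponentiating a sum in order to factor it is the classical device behind Chernoff's bound \cite{chernoff}. Our contribution is to apply the device once, directly to the difference of probabilities, and to observe that this already proves the whole theorem.

\section{Proposed Proofs}
\subsection{pureDUMP: The Main Theorem}

\begin{theorem}\label{the:pure}
Let $k,s,n\in\mathbb{N}^+$ and $\epsilon,\delta\in(0,1]$. If
\[
ns+1\ge\frac{12k\ln(2/\delta)}{\epsilon^2},
\]
and in particular if \eqref{eq:source} holds, then pureDUMP is $(\epsilon,\delta)$-DP against the analyst.
\end{theorem}

\begin{proof}
Put $m=ns$ and $N=m+1$. Let $P_a$ be the distribution on $[k]^N$ of the victim's value $a$ shuffled with $m$ dummy points. Appending $x_1,\ldots,x_{n-1}$ and shuffling again turns $P_1$ and $P_2$ into the two views. By post-processing, it suffices to compare $P_1$ with $P_2$.

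Let $c_a(y)$ be the number of entries of the list $y$ that equal $a$. The list $y$ occurs exactly when the victim's message lands on one of these entries and the dummy points match the other $m$. Thus
\begin{equation}\label{eq:count}
P_a(y)=\frac{c_a(y)}{Nk^m}.
\end{equation}
Set $t=\epsilon/6$ and $u=(1+\epsilon)t$. Since $u/t\le e^\epsilon$ and $\max\{z,0\}\le e^z$, every $\mathcal{R}\subseteq[k]^N$ satisfies
\begin{align*}
P_1(\mathcal{R})-e^\epsilon P_2(\mathcal{R})
&\le\frac{1}{tNk^m}\sum_{y\in\mathcal{R}}\bigl(tc_1(y)-uc_2(y)\bigr)\\
&\le\frac{1}{tNk^m}\sum_{y\in[k]^N}e^{tc_1(y)-uc_2(y)}\\
&=\frac{(e^t+e^{-u}+k-2)^N}{tNk^m},
\end{align*}
where the equality is seen by expanding the power. As $0\le t\le1$ and $0\le u\le2t$,
\begin{align*}
e^t+e^{-u}&\le(1+t+t^2)+(1-u+u^2/2)\\
&\le2-\epsilon t+3t^2=2-\epsilon^2/12.
\end{align*}
Therefore
\begin{equation}\label{eq:main}
P_1(\mathcal{R})-e^\epsilon P_2(\mathcal{R})\le\frac{6k}{\epsilon N}\Bigl(1-\frac{\epsilon^2}{12k}\Bigr)^N.
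\end{equation}
By hypothesis, $\epsilon N\ge\epsilon^2N\ge12k\ln(2/\delta)>6k$. So the first factor is below $1$, and the second is at most $e^{-\epsilon^2N/(12k)}\le\delta$.
\end{proof}

This completes the proof of the main theorem of \cite{li}. Next we consider an analyst who colludes with the shuffler and so sees each report separately. The following statement contains \cite[Corollary 5.3]{li}.

\begin{corollary}\label{cor:local}
Let $\epsilon,\delta\in(0,1]$. If $s+1\ge12k\ln(2/\delta)/\epsilon^2$, then a user's report in pureDUMP is $(\epsilon,\delta)$-LDP.
\end{corollary}

\begin{proof}
Take $n=1$ in Theorem \ref{the:pure}.
\end{proof}

\subsection{mixDUMP: Dummy Points with GRR}
In mixDUMP the number of uniform messages is random. Li et al.\ control it with a further Chernoff bound. Since \eqref{eq:main} decays geometrically in this number, we can average over it instead.

\begin{theorem}\label{the:mix}
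Let $k,n\ge1$ and $s\ge0$ be integers, $\lambda\in[0,1]$, and $\epsilon,\delta\in(0,1]$. Then mixDUMP is $(\epsilon,\delta)$-DP against the analyst if
\[
ns+1+(n-1)\lambda\ge\frac{12k\ln(2/\delta)}{\epsilon^2}.
\]
\end{theorem}

\begin{proof}
Put $\eta=\epsilon^2/(12k)$. The derivation of \eqref{eq:main} is valid for every number $m\ge0$ of dummy points, and it implies
\begin{equation}\label{eq:geom}
P_1(\mathcal{R})-e^\epsilon P_2(\mathcal{R})\le2(1-\eta)^{N},\qquad N=m+1.
\end{equation}
This is immediate if $\epsilon N\ge6k$. Otherwise $\eta N<1/2$, and the right side is at least $2(1-\eta N)>1$.

Condition on the GRR coins of all users, which do not depend on the data. Let $B\sim\mathrm{Bin}(n-1,\lambda)$ count the users other than the victim who randomize. If the victim randomizes, the two conditional views have the same distribution. If not, they are obtained from $P_1$ and $P_2$ with $m=ns+B$ by appending the remaining true values and shuffling. Averaging \eqref{eq:geom} over the coins bounds the difference in the definition of privacy by
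\begin{align*}
2\,\mathbb{E}\bigl[(1-\eta)^{ns+1+B}\bigr]
&=2(1-\eta)^{ns+1}(1-\lambda\eta)^{n-1}\\
&\le2e^{-\eta(ns+1+(n-1)\lambda)}\le\delta.\qedhere
\end{align*}
\end{proof}

Theorem \ref{the:mix} contains \cite[Theorem 5.6]{li}, which assumes $\epsilon\le1$, $\delta\le0.5814$ and
\[
ns+(n-1)\lambda-\sqrt{2(n-1)\lambda\ln\tfrac2\delta}-1=\frac{14k\ln(4/\delta)}{\epsilon^2}.
\]
Its case $s=0$ contains \cite[Theorem 3.1]{balle}, which assumes $\epsilon\le1$ and $(n-1)\lambda=\max\{14k\ln(2/\delta)/\epsilon^2,\,27k/\epsilon\}$.

\section{Evaluation}
\noindent\textbf{Comparisons with Existing Proofs.}
Table \ref{tab:compare} lists what each proof uses. Steps (1) and (3) of Section \ref{sub:existing} disappear, and step (2) becomes the count \eqref{eq:count}. Each of the two Chernoff bounds quoted in step (4) itself rests on Markov's inequality, an exponential moment and a calculus estimate. Our proof has one exponential moment and one Taylor estimate in total, and both are written out above. The dependence between the counts never arises, because the sum factors over positions.

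\begin{table}[t]
\small\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
&\cite{balle}&\cite{li}&\cite{luo}&\textbf{Thm.~\ref{the:pure}}\\
\hline
Tail of a likelihood ratio&yes&yes&yes&no\\
\hline
Multinomial coefficients&yes&yes&yes&no\\
\hline
Thresholds and union bound&yes&yes&yes&no\\
\hline
Tail inequalities quoted&2&2&2&0\\
\hline
Coefficient of $k\ln(2/\delta)/\epsilon^2$&14&14&32&12\\
\hline
\end{tabular}
\caption{Ingredients of the proofs. Theorem 3.1 of \cite{balle} concerns GRR. Theorem 3.1 of \cite{luo} covers a more general mechanism and $\epsilon\le3$.}
\label{tab:compare}
\end{table}

\smallskip\noindent\textbf{Tightness.}
We chose $t$ and $u$ to keep the arithmetic short. With the best choice, the method loses nothing in the exponent. For $m$ dummy points, let
\[
\delta_m=\max_{\mathcal{R}}\bigl(P_1(\mathcal{R})-e^\epsilon P_2(\mathcal{R})\bigr).
\]
An analyst who knows $x_1,\ldots,x_{n-1}$ can delete them from the view and reshuffle. Hence $\delta_{ns}$ is exactly the least $\delta$ for which pureDUMP is $(\epsilon,\delta)$-DP.

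\begin{theorem}\label{the:sharp}
Let $k\ge2$ and $\epsilon>0$, and put
\[
g=2-(1+e^{-\epsilon})\,e^{\epsilon/(1+e^\epsilon)},\qquad\rho=1-g/k.
\]
Then $\delta_m\le\rho^m$ for every $m\ge0$, and $\delta_m^{1/m}\to\rho$ as $m\to\infty$. Moreover, $g\ge\epsilon^2/5$ when $\epsilon\le1$.
\end{theorem}

The proof is in Appendix \ref{app:sharp}, and none of the preceding results depends on it. Using $\rho^m$ in place of \eqref{eq:geom} in the proof of Theorem \ref{the:mix} shows that, for $\epsilon\le1$, it suffices to have
\[
ns+(n-1)\lambda\ge\frac{5k\ln(1/\delta)}{\epsilon^2},
\]
where $\lambda=0$ for pureDUMP. At $\epsilon=1$ and $\delta=10^{-6}$, the number of dummy points per domain element in pureDUMP is about $203$ under \eqref{eq:source}, $174$ under Theorem \ref{the:pure}, and $69$ under this condition.

\section{Related Works}
\noindent\textbf{Protocols with Dummy Points.}
Wang et al.\ \cite{wang} add uniform dummy reports on the shuffler side. Luo et al.\ \cite{luo} combine dummy points with hashing to handle large domains, and they base their proof on a framework of Ghazi et al.\ \cite{ghazi}. Murakami et al.\ \cite[Appendix E.5]{murakami} recently analyzed uniform dummies inside a trusted processor, again through the balls-into-bins mechanism and a pair of binomial counts.

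\smallskip\noindent\textbf{Analyses of Shuffling.}
Feldman et al.\ \cite{feldman} reduce general local randomizers to a pair of counts of ``clones''. The additive representation of Balle et al.\ \cite{balle} is evaluated numerically by Su et al.\ \cite{su} and asymptotically by Takagi and Liew \cite{takagi}. Shvets \cite[Lemma 3.1]{shvets} states a likelihood identity of the same linear form as \eqref{eq:count}. Outside the shuffle model, bounding $\delta$ pointwise by an exponential, with no tail bound in between, is familiar from the conversion of R\'enyi privacy to $(\epsilon,\delta)$-DP \cite{canonne}. There one exponentiates the logarithm of the likelihood ratio, which for dummy points does not split over positions.

\section{Conclusions}
The privacy theorem of pureDUMP follows at full strength from a count of positions, the inequality $z\le e^z$, and the expansion of one power. The resulting bound decays geometrically in the number of dummy points, so it extends to mixDUMP and to shuffled GRR by averaging. With tuned parameters, the same method gives the exact rate of decay.

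\begin{thebibliography}{16}
\bibitem{balle} B. Balle, J. Bell, A. Gasc\'on, and K. Nissim. The privacy blanket of the shuffle model. In \emph{CRYPTO}, 2019. arXiv:1903.02837.

\bibitem{bittau} A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. In \emph{SOSP}, 2017.

\bibitem{canonne} C. Canonne, G. Kamath, and T. Steinke. The discrete Gaussian for differential privacy. In \emph{NeurIPS}, 2020.

\bibitem{chernoff} H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23:493--507, 1952.

\bibitem{cheu} A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. Distributed differential privacy via shuffling. In \emph{EUROCRYPT}, 2019.

\bibitem{cramer} H. Cram\'er. Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es. \emph{Actualit\'es Sci. Indust.} 736:5--23, 1938.

\bibitem{dwork} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.} 9(3--4):211--407, 2014.

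\bibitem{feldman} V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In \emph{FOCS}, 2021. arXiv:2012.12803.

\bibitem{ghazi} B. Ghazi, N. Golowich, R. Kumar, R. Pagh, and A. Velingker. On the power of multiple anonymous messages. arXiv:1908.11358, 2019.

\bibitem{li} X. Li, W. Liu, H. Feng, K. Huang, Y. Hu, J. Liu, K. Ren, and Z. Qin. DUMP: A dummy-point-based local differential privacy enhancement approach under the shuffle model. arXiv:2009.13738, 2020. Also titled \emph{Privacy enhancement via dummy points in the shuffle model}.

\bibitem{luo} Q. Luo, Y. Wang, and K. Yi. Frequency estimation in the shuffle model with almost a single message. In \emph{CCS}, 2022. arXiv:2111.06833.

\bibitem{murakami} T. Murakami, Y. Sei, and R. Eriguchi. Fully oblivious differential privacy for frequency estimation in the augmented shuffle model with trusted processors. arXiv:2606.09402, 2026.

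\bibitem{shvets} A. Shvets. Growing alphabets in canonical shuffle experiments: Likelihood-ratio laws, estimation bounds, and low-budget equivariant design. arXiv:2603.18080, 2026.

\bibitem{su} P. Su, H. Cheng, and P. Wang. Decomposition-based optimal bounds for privacy amplification via shuffling. arXiv:2504.07414, 2025.

\bibitem{takagi} S. Takagi and S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.

\bibitem{wang} T. Wang, B. Ding, M. Xu, Z. Huang, C. Hong, J. Zhou, N. Li, and S. Jha. Improving utility and security of the shuffler-based differential privacy. arXiv:1908.11515, 2019.
\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{the:sharp}}\label{app:sharp}
\begin{proof}
Put $N=m+1$, $r=e^\epsilon$, $t=\epsilon/(1+r)<1$ and $d(y)=c_1(y)-rc_2(y)$. Then $e^t=re^{-rt}$, and so $e^t+e^{-rt}+k-2=k\rho$. By \eqref{eq:count},
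\[
P_1(y)-rP_2(y)=\frac{d(y)}{Nk^m}.
\]
We regard $d(y)$ as a sum of scores. An entry scores $1$ if it equals $1$, scores $-r$ if it equals $2$, and scores $0$ otherwise.

\emph{Upper bound.} Every list satisfies $d\le c_1e^{t(d-1)}$. This is clear if $d\le0$, and it follows from $d\le c_1$ if $d\ge1$. If $0<d<1$, then $c_1\ge1$ and $d\le e^{d-1}\le e^{t(d-1)}$. Hence
\[
\delta_m\le\sum_{y\in[k]^N}P_1(y)\,e^{t(d(y)-1)}=\rho^m,
\]
because under $P_1$ the quantity $d-1$ is the total score of the $m$ independent dummy points.

\emph{Lower bound.} We use Cram\'er's change of measure \cite{cramer}. Let $Q(y)=e^{td(y)}/(k\rho)^N$. Under this distribution the entries are independent and identically distributed. Their scores have mean $(e^t-re^{-rt})/(k\rho)=0$ and a positive finite variance that does not depend on $N$. Let $\mathcal{R}=\{y:1\le d(y)\le\sqrt N\}$. By the central limit theorem, $Q(\mathcal{R})$ tends to a positive constant. Also
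\[
\delta_m\ge\frac{|\mathcal{R}|}{Nk^m}\ge\frac kN\,\rho^Ne^{-t\sqrt N}\,Q(\mathcal{R}).
\]
Together with the upper bound, this gives $\delta_m^{1/m}\to\rho$.

\emph{Estimate of $g$.} We have $g=2-2h(\epsilon/2)$, where $h(z)=e^{-z\tanh z}\cosh z$ and $h(0)=1$. For $z\ge0$, the bounds $\tanh z\le z$ and $\cosh z\le e^{z^2/2}$ give
\[
-h'(z)=\frac{ze^{-z\tanh z}}{\cosh z}\ge ze^{-3z^2/2}\ge z-\tfrac32z^3.
\]
Integrating over $[0,\epsilon/2]$ yields $g\ge\epsilon^2/4-3\epsilon^4/64$. For $\epsilon\le1$ this is at least $13\epsilon^2/64>\epsilon^2/5$.
\end{proof}

\end{document}
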